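# A Dichotomy for Stationary Nash Equilibria in Additive Stochastic Games with Risk-sensitive Ergodic Cost Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which values of the risk parameter a stochastic game with additive costs and additive transitions has a stationary Nash equilibrium for the risk-sensitive ergodic criterion. The games have $N\ge2$ players, a Polish state space and compact action spaces. The costs are bounded, the transition density lies between two positive constants, and both are continuous in the actions. The answer is governed by which actions may enter which costs. Suppose that no cost depends on any action, or that there are two players and neither player's cost depends on his own action. Then a stationary equilibrium exists at every nonzero risk parameter, and the stationary equilibrium costs form a compact set. For every other pattern of dependence, the possible sets of nonzero risk parameters are exactly the analytic (Suslin) sets, and at a fixed nonzero parameter the possible sets of stationary equilibrium costs are exactly the bounded analytic sets. All of these occur with two actions per player and smooth data on $[0,1]$.

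**Key Words**: Nonzero-sum game, risk-sensitive ergodic cost criterion, ARAT condition, stationary Nash equilibrium, analytic set

**Mathematics Subject Classification**: 91A15, 91A50, 03E15

## 1. Introduction

We consider $N$-person discrete-time stochastic games on a general state space, with risk-sensitive ergodic costs and additive reward, additive transition (ARAT) structure. To such a game we attach the set $\Theta$ of nonzero risk parameters at which it has a stationary Nash equilibrium, and the set $\mathcal E_\theta$ of stationary equilibrium cost vectors at the parameter $\theta$. Under a two-sided bound on the transition density, we first identify the patterns of dependence of costs on actions that force $\Theta=\mathbb R\setminus\{0\}$. For each remaining pattern we then determine all sets that occur as $\Theta$ or as $\mathcal E_\theta$.

The risk parameter is rarely known exactly, so it is natural to ask how existence of equilibrium depends on it. In the risk-neutral theory the ARAT condition guarantees existence. One might therefore expect existence at least for small parameters, or for almost all parameters. We show that $\Theta$ has no such regularity once a single player's cost may depend on his own action. For two-player games with smooth data it can be empty, omit exactly one point, consist of the nonzero rationals, or fail to be Borel. With three or more players, allowing any one cost to depend on any one action has the same effect.

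Stationary equilibria of discounted ARAT games on general state spaces go back to [11, 17]; see [7] for a recent extension to constrained games. The risk-neutral ergodic case is treated in [9]. Without additivity, Levy and McLennan [15], correcting [13], constructed a discounted game with absolutely continuous transitions and no stationary equilibrium. Risk-sensitive ergodic games are studied in [1, 19] for countable state spaces, and in [3] for the zero-sum case on Borel spaces. Dependence on the risk parameter in finite control problems is the subject of [2]. Our starting point is the paper of Bose, Pal, Pradhan and Saha [5], which formulates the two-player risk-sensitive ARAT model on a Polish space. It normalizes the parameter to $1$ and asserts that a stationary equilibrium always exists. The case $\Theta=\emptyset$ of our Theorem 6.1 shows that this assertion is false, and Theorem 4.1 gives the patterns for which it holds under our density bound.

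The existence proof adapts the fixed point argument of Nowak and Raghavan [16]. For the converse we build a game that tests an arbitrary closed condition on countably many moments of its own value functions. Exponentiation turns additive data into products, and the products give nonconvex sets of one-shot equilibrium costs. We use this nonconvexity both to destroy unwanted equilibria and to encode the noncompact space $\mathbb N^{\mathbb N}$. Playing a nonconvex equilibrium set against an integral feedback is an idea of [13, 15]. Using players as arithmetic gates is familiar from complexity theory [6], and from the realization of compact semi-algebraic sets by equilibria of finite games [14, 18]. To our knowledge, neither the classification nor the descriptions of $\Theta$ and $\mathcal E_\theta$ have appeared before.

Section 2 describes the model. Section 3 relates stationary equilibria to coupled optimality equations, and Section 4 proves the existence result. Section 5 contains the construction, from which the two characterizations are derived in Section 6.

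## 2. The Game Model

A game with $N\ge2$ players is a collection $\mathcal G=\{X,A_1,\dots,A_N,P,c_1,\dots,c_N\}$ with the following components.

- The state space $X$ is Polish.
- The action spaces $A_i$ are compact metric spaces, and $A=A_1\times\dots\times A_N$.
- $P$ is a transition kernel from $X\times A$ to $X$.
- The one-stage costs $c_i:X\times A\to[-\bar c,\bar c]$ are Borel, and continuous on $A$.

A strategy of player $i$ is a sequence of Borel kernels from the histories of states and actions to $A_i$. The players randomize independently. A stationary strategy is a Borel map $\Phi_i:X\to\mathcal P(A_i)$, where $\mathcal P(A_i)$ is the space of probability measures on $A_i$ with the weak topology.

**Ergodic cost criterion:** For $\theta\in\mathbb R^*:=\mathbb R\setminus\{0\}$ and a strategy profile $\pi$, the cost of player $i$ is
$$
J_i^\pi(x,\theta)=\limsup_{n\to\infty}\frac1{\theta n}\ln E_x^\pi\Big[e^{\theta\sum_{t=0}^{n-1}c_i(x_t,a_t)}\Big].
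$$

**Nash equilibrium:** A profile is a Nash equilibrium at $\theta$ if no player can lower his cost at any initial state by changing to another, possibly history-dependent, strategy.

The following assumptions are in force throughout.

**Assumption 2.1.** There are a probability measure $\lambda$ on $X$ and a constant $\kappa\ge1$ such that $P(dy|x,a)=h(x,a,y)\lambda(dy)$, where $h$ is Borel, continuous in $a$, and $\kappa^{-1}\le h\le\kappa$.

**Assumption 2.2 (ARAT).** We have
$$
h(x,a,y)=\sum_jh_j(x,a_j,y),\qquad c_i(x,a)=\sum_jc_{ij}(x,a_j),
$$
where the functions $h_j\ge0$ and $c_{ij}$ are bounded, Borel, and continuous in $a_j$.

Let $\Theta(\mathcal G)\subset\mathbb R^*$ be the set of parameters at which a stationary Nash equilibrium exists. The costs of such an equilibrium do not depend on the initial state (Proposition 3.1). We denote the set of these cost vectors by $\mathcal E_\theta(\mathcal G)\subset\mathbb R^N$.

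A *pattern* is a set $D\subset\{1,\dots,N\}^2$. The game *has pattern $D$* if $c_i$ does not depend on $a_j$ whenever $(i,j)\notin D$. We call $D$ *tame* if
$$
D=\emptyset,\qquad\text{or}\qquad N=2\ \text{ and }\ D\subset\{(1,2),(2,1)\},
$$
and *wild* otherwise. A player *acts at $x$* if his action affects the transition density or some cost at $x$.

Recall that a subset of $\mathbb R^d$ is *analytic* if it is the projection of a closed subset of $\mathbb R^d\times\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. Borel sets and continuous images of Polish spaces are analytic, and some analytic sets are not Borel [12, Section 14].

## 3. The coupled optimality equations

In this section we reduce the equilibrium problem to a system of one-shot games. Let $V=(V_1,\dots,V_N)$ consist of Borel functions on $X$ lying between two positive constants. Put
$$
r_i=\int V_i\,d\lambda,\qquad G_i(x,a)=\frac{e^{\theta c_i(x,a)}}{r_i}\int V_i(y)h(x,a,y)\lambda(dy),\tag{3.1}
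$$
and extend $G=(G_1,\dots,G_N)$ to profiles of mixed actions by integration. Then $L^{-1}\le G_i\le L$, where $L=\kappa e^{|\theta|\bar c}$.

Let $\Gamma(x,\theta,V)$ be the one-shot game in which player $i$ minimizes $G_i(x,\cdot)/\theta$. Its set of mixed equilibria is nonempty and compact [10]. Let $\mathcal N(x,\theta,V)$ be the image of this set under $G(x,\cdot)$. We call $(\Phi,V)$ a *solution at $\theta$* if $\Phi$ is a stationary profile and, for $\lambda$-a.e. $x$,
$$
\Phi(x)\text{ is an equilibrium of }\Gamma(x,\theta,V),\qquad V(x)=G(x,\Phi(x)).\tag{3.2}
$$

All Borel selections below come from the Arsenin–Kunugui theorem: a Borel subset of a product of Polish spaces with compact sections has a Borel projection, and a Borel selector on that projection [12, Theorem 18.18].

**Remark 3.1.** Suppose that $\theta_n\to\theta\ne0$ and that $V^n\to V$ weak-star in $L^\infty(\lambda)^N$, with common positive upper and lower bounds. For each $x$ the set $\{h(x,a,\cdot):a\in A\}$ is compact in $L^1(\lambda)$, so the functions (3.1) converge uniformly on $A$. Hence any limit of equilibria of $\Gamma(x,\theta_n,V^n)$ is an equilibrium of $\Gamma(x,\theta,V)$, and the corresponding values of $G$ converge.

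**Proposition 3.1.** *If $\Phi$ is a stationary Nash equilibrium at $\theta$, then $(\Phi,V)$ is a solution for some $V$. Conversely, if $(\Phi,V)$ is a solution, then $\Phi$ becomes a Nash equilibrium after a change on a $\lambda$-null set. In both cases the equilibrium cost of player $i$ is $\theta^{-1}\ln r_i$.*

*Proof.* Let $\Phi$ be a stationary equilibrium and fix $i$. The operator
$$
Qf(x)=\int_A\int_X e^{\theta c_i(x,a)}f(y)h(x,a,y)\,\lambda(dy)\,\Phi(x)(da)
$$
has a kernel lying between two positive constants. By Birkhoff's theorem [4], such an operator has an eigenvalue $r_i>0$ with an eigenfunction $V_i$ lying between two positive constants. Normalize $V_i$ by $\int V_i\,d\lambda=r_i$. Then $V_i(x)=G_i(x,\Phi(x))$. Since $Q^n1$ is comparable to $r_i^n$, the cost of player $i$ is $\theta^{-1}\ln r_i$.

Replace $\Phi_i$ by a Borel selection of one-shot best replies, and let $Q'$ be the resulting operator. Then $f=\operatorname{sgn}(\theta)(r_iV_i-Q'V_i)\ge0$. If $f>0$ on a set of positive measure, then
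$$
\operatorname{sgn}(\theta)\big(r_i^2V_i-Q'^2V_i\big)=r_if+Q'f\ge\eta V_i
$$
for some $\eta>0$. The geometric growth rate of $Q'^n1$ is then below $r_i$ if $\theta>0$, and above $r_i$ if $\theta<0$. In both cases the deviation is profitable. Hence $f=0$ a.e., which proves (3.2).

Conversely, let $(\Phi,V)$ be a solution. On the exceptional null set, redefine $\Phi$ as a Borel selection of equilibria and $V$ as $G(x,\Phi(x))$. This leaves $G$ unchanged, so (3.2) now holds everywhere. The process
$$
\theta^{-1}r_i^{-n}e^{\theta\sum_{t<n}c_i(x_t,a_t)}V_i(x_n)
$$
is a martingale under $\Phi$, and a submartingale under any deviation of player $i$. Take expectations and use the bounds on $V_i$. It follows that the cost is $\theta^{-1}\ln r_i$ under $\Phi$, and at least this under the deviation. ∎

**Proposition 3.2.** *The set $\Theta(\mathcal G)$ is analytic, and every $\mathcal E_\theta(\mathcal G)$ is bounded and analytic.*

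*Proof.* Under convergence in $\lambda$-measure, the equivalence classes of stationary profiles form a Polish space, as do those of Borel maps $X\to\mathbb R^N$. Consider the triples $(\theta,\Phi,V)$ that satisfy (3.2). They form a closed subset of the product of $\mathbb R^*$ with these two spaces. Indeed, a convergent sequence of triples has an a.e. convergent subsequence with common bounds, to which Remark 3.1 applies.

By Proposition 3.1, $\Theta(\mathcal G)$ is a continuous image of this closed set, and $\mathcal E_\theta(\mathcal G)$ is a continuous image of its section at $\theta$. Finally, $|J_i|\le\bar c$. ∎

## 4. Existence of Nash equilibrium

We now show that tame patterns guarantee existence. Case (i) of the next lemma will also be needed for wild patterns.

**Lemma 4.1.** *The set $\mathcal N(x,\theta,V)$ is convex in each of the following cases:*

*(i) at most one player acts at $x$;*

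*(ii) no cost depends on the actions at $x$;*

*(iii) $N=2$, and $c_i(x,\cdot)$ does not depend on $a_i$ for $i=1,2$.*

*Proof.* In cases (i) and (ii), $G_i(x,a)$ has the form $\sum_jg_{ij}(a_j)$. The equilibrium set is the product of the convex sets $\mathcal P(\arg\min g_{ii}/\theta)$, and $G$ is affine on it.

In case (iii), $G_1(x,a)=\beta(a_2)\big(f(a_1)+g(a_2)\big)$ with $\beta>0$. Whatever player 2 does, the best replies of player 1 form the set $\mathcal P(\arg\min f/\theta)$. When he uses one of them, $G_1$ is an affine function of the mixed action of player 2 alone. The same holds with the players exchanged. So the equilibrium set is again convex, and $G$ is affine on it. ∎

The next proof follows [16].

**Lemma 4.2.** *Fix $\theta\ne0$. If $\mathcal N(x,\theta,V)$ is convex for all $x$ and $V$, then a solution at $\theta$ exists, and $\mathcal E_\theta(\mathcal G)$ is compact.*

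*Proof.* The set $\mathcal K=\{V\in L^\infty(\lambda)^N:L^{-1}\le V_i\le L\}$ is convex, and it is compact and metrizable in the weak-star topology. Let $\mathcal T(V)$ consist of those $U\in\mathcal K$ with $U(x)\in\mathcal N(x,\theta,V)$ a.e. This set is nonempty and convex.

Let $V^n\to V$, $U^n\to U$ and $U^n\in\mathcal T(V^n)$. By Remark 3.1, the distance from $U^n(x)$ to the compact convex set $\mathcal N(x,\theta,V)$ tends to zero a.e. By Mazur's theorem, suitable convex combinations of the tails $\{U^p:p\ge n\}$ converge to $U$ a.e. Therefore $U\in\mathcal T(V)$, and $\mathcal T$ has a closed graph.

By Fan's fixed point theorem [8], the set of fixed points of $\mathcal T$ is nonempty. It is also compact. By Borel selection, it consists exactly of the functions $V$ that occur in solutions. Its image under the continuous map $V\mapsto(\theta^{-1}\ln r_i)_i$ is $\mathcal E_\theta(\mathcal G)$. ∎

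Lemmas 4.1 and 4.2, together with Proposition 3.1, give the first half of the dichotomy.

**Theorem 4.1.** *Suppose that $\mathcal G$ satisfies Assumptions 2.1 and 2.2 and has a tame pattern. Then $\Theta(\mathcal G)=\mathbb R^*$, and every $\mathcal E_\theta(\mathcal G)$ is nonempty and compact.*

## 5. Construction of games with a wild pattern

Let $D$ be wild. After renaming the players, we are in one of two cases:
$$
\text{Case I: }(1,1)\in D,\qquad\qquad\text{Case II: }N\ge3\text{ and }(3,1)\in D.
$$
Fix $\gamma\in(0,1)$ and a closed set $F\subset\mathbb R^{1+N}\times\mathbb N^{\mathbb N}$. We construct a game in which the pair $(\theta,r)$ of every solution lies in the projection of $F$.

Take $X=[0,1]$ with Lebesgue measure $\lambda$, and $A_j=\{-1,1\}$. A mixed action is identified with its mean $\sigma_j\in[-1,1]$. A *test function* is a $g\in C^\infty[0,1]$ with $\int g\,d\lambda=0$. For $x\le1/2$ the density has the form
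$$
h(x,a,y)=1+\sum_ja_jk_j(x,y),
$$
where each $k_j(x,\cdot)$ is a test function. The data at states $x>1/2$ are chosen in Section 6. At most one player will act at each of those states.

**Cells.** Fix infinitely many disjoint open intervals in $(0,1/3)$, called *cells*. Each step of the construction uses new cells and leaves infinitely many unused. A cell is parametrized affinely by $z\in(-2,2)$, and its *core* is the part where $|z|<1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has compact support in $(-2,2)$. Every term prescribed below for $c_i$ or $k_j$ on a cell is to be multiplied by $\chi(z)$. Whatever is not prescribed is zero.

Apart from the finitely many prizes introduced next, each of the countably many prescriptions carries a positive factor at our disposal. We choose the factor of the $n$-th one so that its contributions have $C^n$ norm at most $2^{-n}\gamma/N$. Then $c_i$ and $k_j$ are smooth and $|h-1|\le\gamma$. Moreover, $h$ is the sum of the positive functions $h_j=1/N+a_jk_j$.

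**Prizes.** Take cells $R_0,R_1,\dots,R_N,R_*$. Put $c_i=1$ on $R_i$ for $1\le i\le N$, and $c_1=2$ on $R_*$. Choose smooth probability densities $\xi_0,\dots,\xi_N,\xi_*$ supported in the respective cores, and set
$$
\nu_i=\xi_i-\xi_0,\qquad\nu_*=\xi_*-\xi_1.
$$

Call a triple $(\theta,\Phi,V)$ *admissible* if (3.2) holds a.e. on the prize cells and on the gate cells introduced in Lemma 5.1. For such a triple put
$$
\Delta_i=\frac{e^\theta-1}{r_i},\qquad v_i=\frac{V_i-1}{\Delta_i},\qquad \ell_i=\frac{G_i-1}{\Delta_i},\qquad[g]_i=\int gv_i\,d\lambda .
$$
Since $\Delta_i$ has the sign of $\theta$, player $i$ minimizes the *loss* $\ell_i$ in the one-shot game. Where (3.2) holds, $v_i$ is his equilibrium loss. For $x\le1/2$,
$$
G_i=e^{\theta c_i}\Big(1+\frac{\Delta_i}{r_i}\sum_ja_j[k_j(x,\cdot)]_i\Big),
\qquad\text{so}\qquad
\ell_i=\frac1{r_i}\sum_ja_j[k_j(x,\cdot)]_i\ \text{ if }c_i=0.\tag{5.1}
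$$
On the prize cells $V_i=e^{\theta c_i}$. Consequently
$$
[\nu_i]_j=\delta_{ij}r_i,\qquad[\nu_*]_1=e^\theta r_1,\qquad|\Delta_1|=\frac1{r_1}\Big|\int\nu_1V_1\,d\lambda\Big|\le\|\nu_1\|_\infty.\tag{5.2}
$$

A *reading* is a quantity $[g]_i$, with $g$ a fixed test function, regarded as a function of the admissible triple. We say that $g$ *delivers $s$ to player $j$* if, in every admissible triple, $[g]_j=s$ and $[g]_l=0$ for all $l\ne j$.

Let $x^0(z),x^1(z)$ parametrize two cells, and let $\psi$ be smooth and supported in $[-1,1]$. By a change of variables, there is a test function $g_\psi$ with
$$
[g_\psi]_l=\int\psi(z)\big(v_l(x^1(z))-v_l(x^0(z))\big)\,dz\qquad\text{for all }l.\tag{5.3}
$$

**Lemma 5.1.** *Let $s$ be a reading, $j$ a player, and $\Psi$ a smooth function whose derivative has compact support. After adding finitely many cells, called gate cells, there is a test function that delivers $\Psi(s)$ to player $j$. On each gate cell the costs vanish and at most one player acts.*

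*Proof.* First let $i\ne j$. Let $g,g^0$ be test functions such that $[g^0]_i>0$ in every admissible triple, and put $t=[g]_i/[g^0]_i$. Choose $M$ with $\operatorname{supp}\Psi'\subset(-M,M)$. On two new cells prescribe
$$
k_i(x^\iota(z),\cdot)=\varepsilon\,(Mz\,g^0-g+\iota\,\nu_j),\qquad\iota=0,1.
$$
By (5.1) and (5.2), on both cores $\ell_i=\varepsilon r_i^{-1}[g^0]_i(Mz-t)a_i$. So for a.e. $z$, player $i$ plays $\operatorname{sgn}(t-Mz)$ at both $x^0(z)$ and $x^1(z)$. Therefore
$$
v_l(x^1(z))-v_l(x^0(z))=\varepsilon\,\delta_{lj}\operatorname{sgn}(t-Mz).
$$
Take $\psi(z)=M\Psi'(Mz)/(2\varepsilon)$ in (5.3). Then $g_\psi$ delivers to player $j$ the number
$$
\tfrac12\int\Psi'(y)\operatorname{sgn}(t-y)\,dy=\Psi(t)-\tfrac12\big(\Psi(M)+\Psi(-M)\big).
$$

Apply this with $g=0$, $g^0=\nu_i$, and a compactly supported function equal to $1$ at $0$. For each $j$ we obtain a test function $e_j$ that delivers $1$ to player $j$.

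Now let $s=[g]_i$. If $i\ne j$, use $g^0=e_i$ and correct the constant by adding a multiple of $e_j$. If $i=j$, first deliver $\Psi(s)$ to another player. Then return it to $j$ using a function that is the identity on the bounded range of $\Psi$. ∎

**Lemma 5.2.** *Let $\mathbf s=(s_1,s_2,\dots)$ be a sequence of readings, and let $C\subset\mathbb R^{\mathbb N}$ be closed. After adding countably many gate cells, there is a reading $m$ that vanishes if and only if $\mathbf s\in C$.*

*Proof.* Let $\mathbf t\notin C$. Choose $K$ and smooth compactly supported functions $\Psi_1,\dots,\Psi_K:\mathbb R\to[0,1]$ with $\Psi_p(t_p)=1$, such that every $\mathbf y\in C$ has $\Psi_p(y_p)=0$ for some $p\le K$. The continuous function
$$
f(\mathbf y)=\sum_{p\le K}\Psi_p(y_p)-(K-1)
$$
is positive at $\mathbf t$ and nonpositive on $C$. By the Lindelöf property, there are countably many such functions $f_n$ with $\mathbb R^{\mathbb N}\setminus C=\bigcup_n\{f_n>0\}$.

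Let $\Psi^+$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and eventually constant. By Lemma 5.1 and linearity, each $f_n(\mathbf s)$ is a reading. By the same lemma, some $g_n$ delivers $\Psi^+(f_n(\mathbf s))$ to player 1. Choose $\beta_n>0$ so that $g=\sum\beta_ng_n$ converges in $C^\infty$, and put $m=[g]_1$. ∎

**Switches.** For $n=0,1,2,\dots$, *switch $n$* is a pair of cells $x_n^\iota(z)$, $\iota=0,1$. Its factor $\varepsilon=\varepsilon_n$ is also required to satisfy $\varepsilon\|\nu_1\|_\infty<1$. At $x_n^\iota(z)$ we prescribe
$$
\begin{aligned}
&\text{Case I:}&&c_1=\varepsilon(1+z)a_1,&&k_1=\varepsilon\iota\nu_2-\varepsilon(1-z)\nu_1,&&k_2=\varepsilon\iota\nu_1;\\
&\text{Case II:}&&c_3=\varepsilon\iota a_1,&&k_1=\varepsilon\iota\nu_2,&&k_2=\varepsilon\iota(\nu_1+\nu_3).
\end{aligned}
$$
These are the only costs that depend on an action, so the game has pattern $D$. The *leaders* are player 2 in Case I, and players 1 and 2 in Case II.

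At the end of this section we add a feedback term on both cells of switch $0$. For each leader $j$, it subtracts from $k_j$ a test function that delivers a number $u(z)$ to player $j$. The number is the same for both cells and for all leaders. On the other switches put $u=0$. By (5.1), everywhere on a switch,
$$
\text{the loss of a leader }j\text{ depends on }a_j\text{ only through the term }-a_j\chi(z)u(z)/r_j.\tag{5.4}
$$

For $|z|<1$ define
$$
w_n(z)=v(x_n^1(z))-v(x_n^0(z))\in\mathbb R^N .
$$
Suppose that an admissible triple satisfies (3.2) a.e. on switch $n$, and let $\sigma_j(z)$ be the mixed actions at $x_n^1(z)$. The terms (5.4) contribute $-|u(z)|/r_j$ on both cores, so they cancel in $w_n$. In Case I we obtain, a.e.,
$$
w_n=\big(H(z,\sigma_2)-H(z,0),\ \varepsilon\sigma_1,\ 0,\dots,0\big),\tag{5.5}
$$
where
$$
H(z,t)=\min_{a=\pm1}\frac{e^{\theta\varepsilon(1+z)a}\big(1+\varepsilon\Delta_1(t-(1-z)a)\big)-1}{\Delta_1}.
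$$
The function $H$ is continuous, and strictly increasing in $t$. In Case II we obtain
$$
w_n=\Big(\varepsilon\sigma_2,\ \varepsilon\sigma_1,\ \frac{(\cosh\theta\varepsilon+\sigma_1\sinh\theta\varepsilon)(1+\varepsilon\Delta_3\sigma_2)-1}{\Delta_3},\ 0,\dots,0\Big).\tag{5.6}
$$
In both cases the first coordinate of $w_n$ has the sign of $\sigma_2$.

By (5.2), the pair $q=(\theta,r)$ lies in
$$
\Omega=\{(\theta,r)\in\mathbb R^*\times(0,\infty)^N:\ |e^\theta-1|\le r_1\|\nu_1\|_\infty\}.
$$
For any $q\in\Omega$, let $w_n^\pm(q)$ be the function of $z$ given by (5.5) or (5.6) when all leaders play $\pm1$ and, in Case I, player 1 plays the action attaining the minimum in $H(z,\pm1)$. The next proof shows that this action is unique except at one point.

Let $\mathbb B$ be the closed unit ball of $L^\infty(-1,1)$, which is compact and metrizable in the weak-star topology. For $\tau\in\mathbb B$ put
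$$
W_n(q,\tau)=\frac{1+\tau}2\,w_n^+(q)+\frac{1-\tau}2\,w_n^-(q).
$$
Fix a smooth $\zeta$ that is positive on $(-1,1)$ and zero elsewhere. For bounded $w:(-1,1)\to\mathbb R^N$, let $\mu(w)$ be the sequence of moments $\int\zeta(z)z^\alpha w(z)\,dz$, $\alpha\ge1$. By the Weierstrass theorem these determine $z\zeta w$, and hence $w$, almost everywhere.

**Lemma 5.3.** *(i) The map $(q,\tau)\mapsto\mu(W_n(q,\tau))$ is continuous on $\Omega\times\mathbb B$.*

*(ii) Suppose that an admissible triple satisfies (3.2) a.e. on switch $n$, and that $w_n=W_n(q,\tau)$ a.e., where $q=(\theta,r)$ and $\tau\in\mathbb B$. Then neither $\tau$ nor the first coordinate of $w_n$ is the zero element of $L^\infty(-1,1)$.*

*Proof.* For (i) it suffices to show that $q\mapsto w_n^\pm(q)$ is continuous into $L^1$.

In Case II this is evident. For (ii), the first two coordinates of (5.6) give $\sigma_1=\sigma_2=\tau$. The third coordinate is then a quadratic polynomial in $\tau$ with leading coefficient $\varepsilon\sinh\theta\varepsilon\ne0$. Such a polynomial meets its chord over $[-1,1]$ only at the endpoints. Hence $|\tau|=1$ a.e., and (ii) follows.

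In Case I, suppose that player 2 plays $t\in[-1,1]$ at $x_n^1(z)$. The loss of player 1 from action $1$, minus his loss from action $-1$, is $2\cosh(\theta\varepsilon(1+z))\,d(z,t)$, where
$$
d(z,t)=(\Delta_1^{-1}+\varepsilon t)\tanh\big(\theta\varepsilon(1+z)\big)-\varepsilon(1-z).
$$
Since $\varepsilon|\Delta_1|<1$, the factor $\Delta_1^{-1}+\varepsilon t$ has the sign of $\theta$. So $d(\cdot,t)$ is strictly increasing, negative at $-1$, and positive at $1$. Its unique zero $z_t\in(-1,1)$ depends continuously on $q$. Distinct values of $t$ give distinct zeros, because $d(z,\cdot)$ is strictly monotone for $z>-1$. For $z\ne z_t$ the unique best reply is $\operatorname{sgn}(z_t-z)$. This proves (i).

Let $I$ be the nonempty open interval between $z_{-1}$ and $z_1$. On $I$ the second coordinates of $w_n^+$ and $w_n^-$ have modulus $\varepsilon$ and opposite signs. Thus the hypothesis of (ii) gives
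$$
|\sigma_1|=|\tau|\quad\text{a.e. on }I.
$$

Suppose that the first coordinate of $w_n$ vanishes a.e. Then $\sigma_2=0$ a.e., so $|\sigma_1|=1$ a.e. Hence at a.e. point of $I$, $w_n$ equals $w_n^+$ or $w_n^-$. But both of these have nonzero first coordinate, a contradiction.

Suppose instead that $\tau=0$ a.e. Then player 1 mixes at a.e. point of $I$. For a.e. $z\in I$ we therefore have
$$
d(z,\sigma_2(z))=0,\qquad 2H(z,\sigma_2(z))=H(z,1)+H(z,-1).
$$
Let $z\to z_1$ through such points, along a sequence on which $\sigma_2(z)$ tends to some $t$. The first equation gives $t=1$. The second then gives $H(z_1,1)=H(z_1,-1)$, contrary to strict monotonicity. ∎

**The feedback term.** For $p\in\mathbb N$, let $\rho_p(z)=1$ if $\sin pz\ge0$, and $\rho_p(z)=-1$ otherwise. Then $\rho_p\to0$ in $\mathbb B$ as $p\to\infty$. For $q=(\theta,r)$ write $\hat q=(e^\theta r_1,r)$. By (5.2) and (5.3),
$$
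\mathbf s=\big(\hat q,\ \mu(w_0),\ \mu(w_1),\ \mu(w_2),\dots\big)
$$
is a countable family of readings. With $*$ standing for arbitrary entries, define
$$
\begin{aligned}
C_0&=\big\{(\hat q,\ \mu(W_0(q,\tau)),\ *,\ *,\dots):\ q\in\Omega,\ \tau\in\mathbb B\big\},\\
C_1&=\big\{(\hat q,\ *,\ \mu(W_1(q,\rho_{b_1})),\ \mu(W_2(q,\rho_{b_2})),\dots):\ q\in\Omega,\ (q,b)\in F\big\}.
\end{aligned}
$$
Lemma 5.2 provides a reading $m$ such that
$$
m=0\iff\mathbf s\in\overline{C_0}\cup\overline{C_1}.\tag{5.7}
$$

Let $f$ be the first coordinate of $w_0$, and put $f_\alpha=\int\zeta(z)z^\alpha f(z)\,dz$. Let $\Lambda$ be a smooth function with compactly supported derivative such that $\operatorname{sgn}\Lambda(t)=\operatorname{sgn}t$. Use Lemma 5.1 to obtain, for each leader $j$, test functions $g_0^j$ and $g_\alpha^j$ that deliver $\Lambda(m)$ and $\Lambda(f_\alpha)$ to him. On both cells of switch $0$, subtract
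$$
\eta_0g_0^j-\sum_{\alpha\ge1}\eta_\alpha z^\alpha g_\alpha^j
$$
from $k_j$. The factors $\eta_\alpha\in(0,1/\alpha!]$ are the same for all leaders, and each $\alpha$ counts as one prescription. This gives (5.4) with the entire function
$$
u(z)=\eta_0\Lambda(m)-\sum_{\alpha\ge1}\eta_\alpha\Lambda(f_\alpha)z^\alpha.\tag{5.8}
$$
The definition is not circular, because the sets $C_0,C_1$ and all the test functions were fixed without reference to the feedback term.

## 6. Risk parameters and costs of Nash equilibria

Let $\mathcal G$ be the game of Section 5. On $(1/2,1]$ complete it in any way that satisfies Assumption 2.1, uses costs independent of the actions, and lets at most one player act at each state. We first show that its solutions obey $F$.

**Lemma 6.1.** *If $(\Phi,V)$ is a solution of $\mathcal G$ at $\theta$, then $(\theta,r,b)\in F$ for some $b\in\mathbb N^{\mathbb N}$.*

*Proof.* Put $q=(\theta,r)$. Suppose that $m\ne0$. Then $u(0)\ne0$, so the entire function $u$ is nonzero a.e. By (5.4), all leaders play $\operatorname{sgn}u$ a.e. on the cores of switch $0$. Hence $w_0=W_0(q,\operatorname{sgn}u)$ and $\mathbf s\in C_0$, contrary to (5.7). Thus $m=0$.

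By (5.4) we have $u\sigma_2\ge0$ a.e., and $f$ has the sign of $\sigma_2$. Therefore
$$
0\le\int\zeta uf\,dz=-\sum_{\alpha\ge1}\eta_\alpha f_\alpha\Lambda(f_\alpha).
$$
So every $f_\alpha$ is zero, and $f=0$ a.e.

Suppose that $\mathbf s\in\overline{C_0}$, and let $(q^p,\tau^p)$ give an approximating sequence. Since $\hat q^p\to\hat q$ and $r_1>0$, we have $q^p\to q$. Along a subsequence, $\tau^p$ tends to some $\tau\in\mathbb B$. Lemma 5.3(i) gives $w_0=W_0(q,\tau)$. As $f=0$, this contradicts Lemma 5.3(ii).

By (5.7) it follows that $\mathbf s\in\overline{C_1}$. So there are $(q^p,b^p)\in F$, with $q^p\in\Omega$ and $q^p\to q$, such that
$$
\mu\big(W_n(q^p,\rho_{b_n^p})\big)\to\mu(w_n)\qquad\text{for every }n\ge1.
$$
If $(b_n^p)_p$ were unbounded for some $n$, Lemma 5.3(i) would give $w_n=W_n(q,0)$, which Lemma 5.3(ii) excludes. Hence a diagonal subsequence of $b^p$ converges to some $b\in\mathbb N^{\mathbb N}$. Since $F$ is closed, $(q,b)\in F$. ∎

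For the converse, given $b\in\mathbb N^{\mathbb N}$, define a game $\mathcal G_b$ by the following substitutions in the data of $\mathcal G$.

- On both cells of each switch $n\ge1$, replace the action of each leader by $\rho_{b_n}(z)$.
- On both cells of switch $0$, replace $a_2$ by $0$ and, in Case II, replace $a_1$ by $1$.

The game $\mathcal G_b$ satisfies Assumption 2.1, and at most one player acts at each of its states. By Lemmas 4.1(i) and 4.2, it has a solution at every $\theta\ne0$.

**Lemma 6.2.** *Let $(\Phi,V)$ be a solution of $\mathcal G_b$ at $\theta$, and suppose that $(\theta,r,b)\in F$. Then $(\Phi',V)$ is a solution of $\mathcal G$ at $\theta$ for some $\Phi'$.*

*Proof.* Obtain $\Phi'$ from $\Phi$ by letting the leaders play the substituted values on the switches. No cost depends on $a_2$, and $h$ is affine in $a_2$, so equal mixing by player 2 has the same effect as substituting $a_2=0$. Thus $(\Phi',V)$ satisfies (3.2) in $\mathcal G$, except possibly for the optimality of the leaders on the switches. In particular, the triple is admissible.

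On each switch $n\ge1$ the leaders are indifferent, by (5.4). So (3.2) holds there, and $w_n=W_n(q,\rho_{b_n})$. Hence $\mathbf s\in C_1$ and $m=0$.

On switch $0$ we have $\sigma_2=0$, so player 1 has the same loss function at $x_0^0(z)$ and $x_0^1(z)$. He minimizes it at both states in Case I, and plays $1$ at both in Case II. Hence $f=0$ a.e. Now (5.8) gives $u\equiv0$, so the leaders are indifferent on switch $0$ as well. ∎

We can now prove the two characterizations.

**Theorem 6.1.** *Let $D$ be a wild pattern and let $S\subset\mathbb R^*$. There is a game $\mathcal G$ with pattern $D$, satisfying Assumptions 2.1 and 2.2, such that $\Theta(\mathcal G)=S$ if and only if $S$ is analytic. In that case, for any $\gamma\in(0,1)$, the game can be chosen with $X=[0,1]$, two actions per player, $C^\infty$ costs, and a $C^\infty$ Lebesgue density satisfying $|h-1|\le\gamma$.*

*Proof.* Necessity is Proposition 3.2. For sufficiency, let $S$ be the projection of a closed set $F_0\subset\mathbb R\times\mathbb N^{\mathbb N}$. Carry out the construction with
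$$
F=\{(\theta,r,b):(\theta,b)\in F_0\},
$$
and put $c_i=0$ and $h=1$ for $x>1/2$. Proposition 3.1 and Lemma 6.1 give $\Theta(\mathcal G)\subset S$.

If $\theta\in S$, choose $b$ with $(\theta,b)\in F_0$. Lemma 6.2 applies to any solution of $\mathcal G_b$ at $\theta$. By Proposition 3.1, $\theta\in\Theta(\mathcal G)$. ∎

**Remark 6.1.** Take $N=2$, $S=\emptyset$ and $\gamma=1/2$, and add a constant to make the costs nonnegative. The density lies in $[1/2,3/2]$, so the game satisfies all the assumptions of [5], with $\delta=1/2$ and $\kappa=3$ in the notation used there. It has no stationary equilibrium at any $\theta\ne0$. Hence [5, Theorem 4.1] fails, and restricting to small $\theta$ does not restore it. The proof in [5] infers convergence at each state from weak-star convergence of strategies (Lemmas 4.1 and 4.2 there). This inference fails for oscillating strategies such as $\rho_p$.

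**Theorem 6.2.** *Let $D$ be a wild pattern, let $\theta\ne0$, and let $Y\subset\mathbb R^N$. There is a game $\mathcal G$ with pattern $D$, satisfying Assumptions 2.1 and 2.2, such that $\mathcal E_\theta(\mathcal G)=Y$ if and only if $Y$ is bounded and analytic. In that case the game can be chosen with $X=[0,1]$, two actions per player, $C^\infty$ costs and a $C^\infty$ Lebesgue density.*

*Proof.* Necessity is Proposition 3.2. For sufficiency, we use the states $x>1/2$ to let indifferent players steer the vector $r$.

Put $B=2e^{2|\theta|}+1$. Adding constants to the costs translates $\mathcal E_\theta$, so we may assume that
$$
Y'=\{(e^{\theta y_1},\dots,e^{\theta y_N}):y\in Y\}\subset(B,B')^N
$$
for some finite $B'>B$. Carry out the construction with a closed set $F$ whose projection is $\{\theta\}\times Y'$.

For each $i$ fix a player $j(i)\ne i$. Let $\Psi$ be smooth and nondecreasing, with compactly supported derivative, and equal to the identity on $[B,B']$. Add gate cells so that a test function $g_i$ delivers $\Psi(r_i)$ to $j(i)$.

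Fix disjoint intervals $T_1,\dots,T_N\subset(2/3,5/6)$. Put $\beta=1/(4\|\xi_0\|_\infty)$, and choose $K>1$ with $\beta(K-1)\lambda(T_i)\ge B'^2$ for all $i$. Then take disjoint intervals $Z_1,\dots,Z_N\subset(5/6,1)$ of length at most $1/K$. Parametrize all these intervals as cells. Let $\tilde\nu_i$ be a smooth probability density supported in the core of $Z_i$, minus $\xi_0$. For $x>1/2$, let the costs be $0$ and the density be $1$, except that
$$
c_i=\chi(z)\,\theta^{-1}\ln K\quad\text{on }Z_i,\qquad h=1+\beta\chi(z)(1+a_{j(i)})\tilde\nu_i(y)\quad\text{on }T_i.
$$
The data are smooth, and $h\ge1/2$ on $T_i$. This completes $\mathcal G$. Proposition 3.1 and Lemma 6.1 give $\mathcal E_\theta(\mathcal G)\subset Y$.

Now let $r^*\in Y'$, and choose $b$ with $(\theta,r^*,b)\in F$. Form an auxiliary game from $\mathcal G_b$ by adding to the density on each $T_i$ the term
$$
\eta\,\chi(z)\,a_j\big(g_i(y)-r_i^*e_j(y)\big),\qquad j=j(i).\tag{6.1}
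$$
Here $e_j$ is the test function from the proof of Lemma 5.1, and $\eta>0$ is so small that the term is bounded by $1/4$. Still at most one player acts at each state, so the auxiliary game has a solution $(\Phi,V)$ at $\theta$. This solution is admissible, since the prize and gate cells are unchanged. On $T_i$, with $j=j(i)$, we therefore have
$$
G_i=1+\beta\chi(z)(1+a_j)\frac{K-1}{r_i},\qquad \ell_j=\eta\,\chi(z)\,a_j\,\frac{\Psi(r_i)-r_i^*}{r_j}.
$$
Also $G_j\le5/4$ there, and $G_l=1$ for all other players $l$.

Suppose that $r_i>r_i^*$. Then $j$ plays $-1$ a.e. on the part of $T_i$ where $\chi>0$, so $V_i=1$ a.e. on $T_i$. For $x\le1/2$ we have $|c_i|\le2$ and $h\le2$. It follows that $V_i\le2e^{2|\theta|}$ a.e. outside $Z_i$, while $V_i\le K$ a.e. on $Z_i$. Thus $r_i\le B<r_i^*$, a contradiction.

Suppose that $r_i<r_i^*$. Then $j$ plays $1$ a.e. on the core of $T_i$, which has measure $\lambda(T_i)/2$. Integrating $V_i$ over this core gives $r_i^2\ge\beta(K-1)\lambda(T_i)\ge B'^2$, again a contradiction.

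Hence $r=r^*$. The terms (6.1) then have no effect on any $G_l$, so $(\Phi,V)$ is a solution of $\mathcal G_b$. By Lemma 6.2 and Proposition 3.1, the vector $(\theta^{-1}\ln r_i^*)_i$ belongs to $\mathcal E_\theta(\mathcal G)$. Thus $\mathcal E_\theta(\mathcal G)=Y$. ∎
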